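# One-Way Functions Are Necessary and Sufficient to Separate Computational and Statistical Differential Privacy in the Client-Server Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy (CDP) protects individuals against efficient observers only. Bun, Chen and Vadhan (TCC 2016) gave a task that a single curator can solve efficiently with CDP but not with information-theoretic differential privacy, assuming sub-exponentially secure one-way functions and extractable zaps. Ghazi et al. (FOCS 2023) made the second requirement impossible to meet in any running time, using witness indistinguishable proofs, keyless hash functions and differing-inputs obfuscation.

We show that one-way functions alone suffice. For a given privacy parameter ε, we construct an efficiently checkable task that has an efficient ε-CDP mechanism and no ε-differentially private mechanism at all. The construction is uniform if the one-way function is injective, and uses logarithmic advice otherwise. Conversely, any such separation implies one-way functions. Our lower bound tolerates only an inverse-polynomial increase in ε, which is less than in the earlier separations.

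## 1 Introduction

Differential privacy [DMNS06] limits what any observer, however powerful, can infer about one row of a dataset. Its computational relaxations [BNO08, MPRV09] impose this limit on polynomial-time observers only. There is an indistinguishability-based version, IND-CDP, and a stronger simulation-based version, SIM-CDP. When the data are split between two parties, these relaxations permit much better accuracy [MMP+10].

In the client-server model, one curator holds all of the data, and separations have required stronger tools. Groce, Katz and Yerukhimovich [GKY11] ruled out two broad kinds of separation. Bun, Chen and Vadhan [BCV16] then found a task that is easy with SIM-CDP and *infeasible* with differential privacy. They assume sub-exponentially secure one-way functions and extractable zaps.

The strongest later result is due to Ghazi, Ilango, Kamath, Kumar and Manurangsi [GIK+23]. Answering [Vad17, Open Problem 10.6], they found a task that is easy with IND-CDP and *impossible* with differential privacy. They assume non-interactive witness indistinguishable proofs, laconic keyless collision-resistant hashing, and differing-inputs obfuscation for public-coin samplers. A separation from more standard assumptions is listed as open in [HMS+25].

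In this work, we identify the minimal assumption. A task is given by a utility function $u(D,r)\in\{0,1\}$, which says whether $r$ is a good answer for the dataset $D$. The security parameter is $k$.

**Theorem 1 (Main (Informal)).** *Let $1/\mathrm{poly}(k)\le\varepsilon\le O(\log k)$. If one-way functions exist, then there is an efficiently computable $u$ such that*

1. *An efficient $\varepsilon$-IND-CDP mechanism satisfies $u$ with overwhelming probability on every dataset.*
2. *Every $\varepsilon$-differentially private mechanism, whatever its running time, satisfies $u$ with negligible probability on some dataset.*

Here "efficient" means polynomial time with $O(\log k)$ bits of advice, or with no advice if the one-way function is injective. The mechanism in item 1 cannot be $\varepsilon$-SIM-CDP, since its simulator would contradict item 2.

We prove two companion results. Theorem 3 removes the zaps from the separation of [BCV16], retaining both the SIM-CDP mechanism and the inefficient private one. Theorem 4 shows that one-way functions are necessary, which gives an exact equivalence for polynomial-size circuits.

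In one respect our theorems are weaker than their predecessors. The lower bound of [BCV16] lets the statistical mechanism use any privacy parameter $O(\log k)$, and that of [GIK+23] lets it use any constant. Ours lets it use $\varepsilon+1/\mathrm{poly}(k)$, together with an inverse-polynomial $\delta$. Whether one-way functions give a constant-factor gap in $\varepsilon$ remains open.

**Circumventing the impossibility results of [GKY11].** Their first result simulates a black-box CDP mechanism by running it on a privately sampled random function in place of the primitive. This need not preserve a utility function that itself evaluates the primitive, as ours does. Their second result, extended in [BCV16], concerns low-dimensional numerical answers. Our answers are long strings that are tested for equality.

**Our Construction and Techniques.** Suppose first that we have a hiding commitment $\mathrm{Com}(z;s)$ that is injective in the pair $(z,s)$. Let row $j$ of the dataset contain $z$ and roughly the first $\varepsilon j/\ln2$ bits of $s$. The task is to output $\mathrm{Com}(z;s)$.

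Now erase the rows from last to first. Each erasure lets a private mechanism lower the probability of the right answer by a factor $e^\varepsilon$. It also multiplies the number of possible right answers by about $e^\varepsilon$. These effects cancel, so even on the blank dataset the mechanism must output a commitment to $z$ with noticeable probability. It cannot do so for exponentially many $z$. A CDP mechanism escapes by committing to $0$ once the last copy of $z$ is gone.

This counting needs injectivity. From an arbitrary one-way function we build a weak commitment, which determines its randomness slightly more often than it leaks its message. We secret-share $z$ and commit to the shares in many *slots*, with the sharing threshold placed between these two rates. The erasure argument is then used twice. Applied to the slots, it forces a useful private mechanism to reveal enough shares to determine $z$. Applied to the randomness of the sharing, it shows that a private mechanism almost never does so.

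Several ingredients are borrowed. The erasure argument is a packing argument [HT10] carried out one row at a time, and our samplers use the weights of the exponential mechanism [MT07]. Hashing a preimage to a random length comes from [IL89, HILL99]; compare the sometimes-injective functions of [BPW16]. Our treatment of the resulting leakage is in the spirit of [DP08, RTTV08]. We use Shamir's secret sharing [Sha79], and shorten a decoding list with a hash value as in [Gur03]. Theorem 3 follows [BCV16] in using a simulator that finds a canonical witness, together with complexity leveraging.

## 2 Preliminaries

### 2.1 (Computational) Differential Privacy

A dataset is a tuple in $\mathcal X^n$. Two datasets are *adjacent* if they differ in at most one row. All objects are indexed by $k$, and datasets have $\mathrm{poly}(k)$ bits. Adversaries, including those attacking one-way functions, are polynomial-size circuits.

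**Definition 1 ([DMNS06, MPRV09]).** A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if for all adjacent $D,D'$ and all tests $C$,
$$\Pr[C(M(D))=1]\le e^\varepsilon\Pr[C(M(D'))=1]+\delta.$$
It is *$\varepsilon$-differentially private* if this holds with negligible $\delta$. It is *$\varepsilon$-IND-CDP* if, for every polynomial-size $C$, this holds with negligible $\delta$. It is *$\varepsilon$-PURE-SIM-CDP* if there is an $(\varepsilon,0)$-DP mechanism whose output is computationally indistinguishable from that of $M$ on every sequence of datasets.

Throughout, $1/\mathrm{poly}(k)\le\varepsilon\le O(\log k)$, and $e^\varepsilon$ is a rational number computable in time $\mathrm{poly}(k)$. Our efficient samplers use rational probabilities. Implementing them with fair coins adds an exponentially small error, which we absorb into the negligible terms.

### 2.2 Utility

**Definition 2.** A mechanism $M$ is *$\alpha$-useful* for $u:\mathcal X^n\times\mathcal R\to\{0,1\}$ if $\Pr[u(D,M(D))=1]\ge\alpha$ for every dataset $D$.

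### 2.3 Weak Commitments

We use two results of [HILL99]. First, one-way functions yield pseudorandom generators of any polynomial stretch. This also holds for functions computed by circuit families, and for sub-exponential security. The second is the leftover hash lemma: if $X$ is uniform on $N$ points and $h$ is a universal hash function with $Q$ possible outputs, then $(h,h(X))$ is within statistical distance $\frac12\sqrt{Q/N}$ of uniform.

**Proposition 1.** *Assume one-way functions exist. There are integers $\ell,1/\gamma\le\mathrm{poly}(k)$, a number $g\in[1/4,1]$, a function $F$ on $\{0,1\}^\ell$, and a set $\mathcal H\subseteq\{0,1\}^\ell$ such that, for a uniform seed $s\in\{0,1\}^\ell$:*

1. *With probability at least $g$, the seed $s$ is* unique*, meaning that $F^{-1}(F(s))=\{s\}$.*
2. *$\Pr[s\notin\mathcal H]\le g-3\gamma$.*
3. *For every $d=\mathrm{poly}(k)$ there is $P:\{0,1\}^\ell\to\{0,1\}^d$ with the following property. Let $\mathrm{Tag}(\sigma;s)=(F(s),\sigma\oplus P(s))$. For every polynomial-size $C$ and all $\sigma$,*
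$$\big|\Pr[s\in\mathcal H\wedge C(\mathrm{Tag}(\sigma;s))=1]-\Pr[s\in\mathcal H\wedge C(\mathrm{Tag}(0;s))=1]\big|\le\mathrm{negl}(k).$$

*The functions $F,P$ run in polynomial time, and $g$ has an $O(\log k)$-bit description. If injective one-way functions exist, we may take $g=1$.*

The proof is in Appendix A.1. Our efficient algorithms never test uniqueness or membership in $\mathcal H$.

### 2.4 Prefix Encodings

Fix a length $\ell\ge1$ and $\xi\in(0,1/4]$. Let $m$ be the least positive integer for which
$$\mu:=2^\ell e^{-\varepsilon m}\le\Big(\frac{\xi}{6m}\Big)^2.$$
Then $m=O(1+(\ell+\log(2+1/(\varepsilon\xi)))/\varepsilon)$, and minimality gives $\mu\ge e^{-\varepsilon}(\xi/(6m))^2$. So $m$ and $1/\mu$ are $\mathrm{poly}(k)$ whenever $\ell$ and $1/\xi$ are.

Let $b_j$ be the largest integer $b\le\ell$ with $2^b\le e^{\varepsilon j}$. Thus $b_0=0$ and $b_m=\ell$. The *prefix encoding* of $s\in\{0,1\}^\ell$ with *header* $z$ is the $m$-row word
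$$\mathrm{enc}(z,s)=\big((z,s_{\le b_1}),\dots,(z,s_{\le b_m})\big).$$
We write $\mathrm{enc}(s)$ when the header is empty, and $\varnothing$ for the *blank* word $(\bot,\dots,\bot)$. For words of $m$ rows, let $W(D,c)=e^{-\varepsilon\,\mathrm{dist}(D,c)}$, where dist counts differing rows.

**Proposition 2.** *Let $D$ be any word of $m$ rows and $Z$ any set of at most $m+1$ headers. Let $\mathcal C=\{\varnothing\}\cup\{\mathrm{enc}(z,s):z\in Z,\ s\in\{0,1\}^\ell\}$, and let $c^*\in\mathcal C$ be nearest to $D$. Then*
$$\sum_{c\in\mathcal C\setminus\{c^*\}}W(D,c)\le\xi.$$
*Moreover, for each $z$ one can efficiently partition $\{0,1\}^\ell$ into at most $m\ell+1$ subcubes, on each of which $W(D,\mathrm{enc}(z,\cdot))$ is constant.*

The proof is in Appendix A.2. The second statement makes sampling with these weights efficient.

## 3 Separating CDP and Differential Privacy

**Theorem 2 (Main).** *Assume one-way functions exist, and fix $\varepsilon$ as in Sect. 2.1. There is a polynomial $p$ such that, for every polynomial $n\ge p(k)$, there are a utility function $u:\mathcal X^n\times\mathcal R\to\{0,1\}$ and a mechanism $M^{\rm CDP}$ satisfying the following.*

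1. *$M^{\rm CDP}$ is $\varepsilon$-IND-CDP and $(1-\mathrm{negl}(k))$-useful for $u$.*
2. *For every $\delta\ge0$ and every $(\varepsilon+1/p(k),\delta)$-DP mechanism $M$, there is a dataset $D$ with*
$$\Pr[u(D,M(D))=1]\le p(k)\,(\delta+2^{-k}).$$

*Both $u$ and $M^{\rm CDP}$ run in polynomial time given the number $g$ of Proposition 1.*

*Remark 1.* At $\delta=1/n^2$, the value considered in [BCV16], the bound in item 2 is at most $1/n+\mathrm{negl}(k)$.

### 3.1 Construction

Take $\ell,\gamma,g$ from Proposition 1, and set
$$T=2k/\gamma,\qquad \xi=\min\{1/(4T),\ (1-e^{-\varepsilon})/2\}.$$
Let $\mathrm{enc},m,\mu$ be the prefix encoding and its parameters for $(\ell,\xi)$. Set
$$t=\lceil k/(\gamma\mu)^2\rceil,\qquad \tau=\lfloor(g-\gamma)\mu t\rfloor,\qquad L=2t+4.$$
Since $\mu\le\xi^2/36$, we have
$$T/t\le\gamma/4\qquad\text{and}\qquad\gamma\mu t\ge k/\xi+4.\tag{1}$$
Finally, choose any polynomial $d\ge2t$, and let $\mathbb F$ be the field of size $Q=2^d$. None of the earlier parameters depends on $d$.

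**Shares.** A *secret* is an element $z\in\mathbb F$. A *sharing string* $\rho\in\{0,1\}^{\ell'}$ specifies two things:

- The nonconstant coefficients of a polynomial $w$ over $\mathbb F$ of degree less than $\tau$. Its constant term is $z$.
- The key of an $L$-wise independent hash function $h:\mathbb F^\tau\to\mathbb F$. We use a polynomial of degree less than $L$ over $\mathrm{GF}(2^{d\tau})$, with its value truncated to $d$ bits, and we identify $h$ with its key.

The *shares* are $\sigma_i=w(\alpha_i)$, for fixed distinct nonzero $\alpha_1,\dots,\alpha_t\in\mathbb F$. The *digest* is $(h,h(w))$. Let $\mathrm{enc}',m',\mu'$ be the prefix encoding and its parameters for $(\ell',\xi)$.

**Blocks.** The universe $\mathcal X$ consists of $\bot$ and all pairs of strings up to a suitable polynomial length. A *block* consists of a *key part* of $m'$ rows followed by $t$ *slots* of $m$ rows each. A block is *well formed* if:

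- its key part equals $\mathrm{enc}'(z,\rho)$ for some $z,\rho$; and
- for some $J\subseteq[t]$ with $|J|\le T$, each slot $i\in J$ equals $\mathrm{enc}(s_i)$ for some seed $s_i$, and all other slots are blank.

An answer for a block is either $\bot$ or a digest followed by $t$ entries $r_1,\dots,r_t$. It *passes* a well-formed block if it contains the correct digest and
$$r_i=\mathrm{Tag}(\sigma_i;s_i)\quad\text{for all }i\in J.$$
Every answer passes a block that is not well formed.

**Definition of the utility function.** A dataset consists of $N=512k$ blocks, and any further rows are ignored. An output consists of one answer per block. We set $u=1$ iff at least $N/32$ of the answers pass. This is efficiently computable, because the last row of an encoding contains the entire encoded string.

### 3.2 An IND-CDP Algorithm

The mechanism $M^{\rm CDP}$ runs Algorithm 3 independently on each block. An abort at any point makes the answer for that block $\bot$.

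> **Algorithm 1.** $\mathrm{Slot}(S)$, for a word $S$ of $m$ rows
>
> Return each seed $s$ with probability $(1-2\xi)\,W(S,\mathrm{enc}(s))$. Return "none" with probability $(1-(1-2\xi)\mu)\,W(S,\varnothing)$. Abort with the remaining probability.

> **Algorithm 2.** $\mathrm{Respond}(z,\rho)$, given the slots $S_1,\dots,S_t$
>
> 1. Compute the shares and the digest from $(z,\rho)$.
> 2. Run $\mathrm{Slot}(S_i)$ independently for each $i$. If it returns a seed $s$, let $r_i=\mathrm{Tag}(\sigma_i;s)$. If it returns "none", let $r_i=\bot$.
> 3. Output the digest and $r_1,\dots,r_t$.

> **Algorithm 3.** The mechanism for one block, with key part $K$
>
> 1. Let $Z$ contain the secrets that occur as headers in $K$. Add *dummy* headers, which match no row, until $|Z|=m'+1$.
> 2. Choose each $(z,\rho)\in Z\times\{0,1\}^{\ell'}$ with probability $\frac14W(K,\mathrm{enc}'(z,\rho))$. Abort with the remaining probability.
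> 3. Output $\mathrm{Respond}(z,\rho)$, reading a dummy header as the secret $0$.

By Proposition 2, the probabilities in Step 2 of Algorithm 3 sum to at most $(1+\xi)/4\le1/2$.

**Lemma 1.** *Algorithm 1 is well defined. It never aborts on $\varnothing$, and it aborts with probability at least $\xi$ on every other word.*

*Proof.* On $\varnothing$ the seeds have total probability $(1-2\xi)\mu$, so the listed probabilities sum to 1. For $S\ne\varnothing$, the nearest codeword contributes at most $\max\{1-2\xi,e^{-\varepsilon}\}=1-2\xi$. The others contribute at most $\xi$ by Proposition 2. ∎

**Lemma 2.** *$M^{\rm CDP}$ is $(1-\mathrm{negl}(k))$-useful.*

*Proof.* On a well-formed block, the encoded pair $(z,\rho)$ is chosen with probability $1/4$. Each slot in $J$ returns its own seed with probability $1-2\xi$, and the other slots never abort. The answer therefore passes with probability at least $\frac14(1-2\xi T)\ge\frac18$.

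A passing probability of $1/16$ would already suffice. By Hoeffding's inequality, fewer than $N/32$ answers then pass with probability at most $e^{-N/512}=e^{-k}$. ∎

**Lemma 3.** *For any slot contents and any secret $z$, the distributions $\mathrm{Respond}(z,\rho)$ and $\mathrm{Respond}(0,\rho)$, with $\rho$ uniform, are computationally indistinguishable.*

*Proof.* If more than $k/\xi$ slots are nonblank, both experiments abort with probability at least $1-e^{-k}$ by Lemma 1. So assume that at most $k/\xi$ are.

Call a slot *hidden* if it is blank and returns a seed in $\mathcal H$. Call it *visible* if it returns a seed and is not hidden. For $i=1,\dots,t$ in turn, change the experiment to use $0$ in place of $\sigma_i$ whenever slot $i$ is hidden.

A seed returned by a blank slot is uniform. Hence, after fixing $\rho$ and the outcomes of the other slots, Proposition 1(3) shows that each change has a negligible effect on a polynomial-size test. In the final experiment, the output depends on $(z,\rho)$ only through the digest and the shares of the visible slots.

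The blank slots are visible independently, each with probability at most $(g-3\gamma)\mu$. By Hoeffding's inequality and (1), except with probability $e^{-2\gamma^2\mu^2t}\le e^{-2k}$, the number of visible slots is at most
$$k/\xi+(g-2\gamma)\mu t\le\tau-3.$$

The slot outcomes are independent of $\rho$. Fix outcomes satisfying this bound. The visible shares are then uniform, whatever $z$ is. Conditioned on them, $w$ is uniform on at least $Q^2$ polynomials. By the leftover hash lemma, the digest is within $Q^{-1/2}$ of uniform. So the final experiment is negligibly far from a distribution that does not depend on $z$. ∎

**Lemma 4.** *$M^{\rm CDP}$ is $\varepsilon$-IND-CDP.*

*Proof.* Blocks are processed independently, so it suffices to consider adjacent blocks $D,D'$. At most $m'+1$ secrets occur as headers in their two key parts. Pad these with dummies to a set $Z^*$ of size $m'+1$. Let $M^*$ be Algorithm 3 run with $Z^*$ in place of $Z$.

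We first compare $M^*(D)$ with $M^*(D')$. A run that does not abort is described by $(z,\rho)$ and the $t$ slot outcomes, and these determine the output. Its probability is a constant times a product of weights $W$, one for each part of the block. Changing one row changes only one of these weights, by a factor of at most $e^\varepsilon$.

Next, let $a,a'\le1/2$ be the probabilities of not aborting on $D,D'$. We have $a'\ge e^{-\varepsilon}a$, and therefore
$$1-a'\le1-e^{-\varepsilon}a\le e^\varepsilon(1-a).$$
The last step is equivalent to $a\le1/(1+e^{-\varepsilon})$. By symmetry, every output has probabilities within a factor $e^\varepsilon$ under $M^*(D)$ and $M^*(D')$.

Finally, $M^*(D)$ differs from Algorithm 3 on $D$ only in that at most one dummy is replaced by a secret $z$ absent from the key part. For either header, every $\rho$ is chosen with the same probability $\frac14e^{-\varepsilon m'}$. By Lemma 3, the two outputs are computationally indistinguishable. The same holds for $D'$. Since $e^\varepsilon\le\mathrm{poly}(k)$, the lemma follows. ∎

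### 3.3 Impossibility of Differential Privacy

We begin with the erasure argument, which applies to any prefix encoding.

**Lemma 5.** *Let $B$ be an $(\varepsilon',\delta)$-DP algorithm from words of $m$ rows to $\{0,1\}^\ell\cup\{\bot\}$, where $\varepsilon'\ge\varepsilon$. For any header $z$ and uniform $s$,*
$$\Pr[B(\mathrm{enc}(z,s))=s]\le\frac{e^{(\varepsilon'-\varepsilon)m}}{\mu}\big(\Pr[B(\varnothing)\ne\bot]+m\delta\big).$$

*Proof.* Let $c_j(s)$ be $\mathrm{enc}(z,s)$ with all rows after the $j$th replaced by $\bot$. Let $P_j$ be the probability that $B(c_j(s))$ is a string beginning with $s_{\le b_j}$.

The words $c_j(s)$ and $c_{j-1}(s)$ are adjacent, and the second is independent of the bits of $s$ after position $b_{j-1}$. Hence
$$P_j\le e^{\varepsilon'}2^{b_{j-1}-b_j}P_{j-1}+\delta.$$
Put $R_j=2^{b_j}e^{-\varepsilon'j}P_j$. Since $2^{b_j}\le e^{\varepsilon'j}$, we get $R_j\le R_{j-1}+\delta$. Thus $2^\ell e^{-\varepsilon'm}P_m\le P_0+m\delta$, as claimed. ∎

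From now on, let
$$\varepsilon'=\varepsilon+\min\{\gamma/(6m),\ 1/(2m')\},$$
and let $M$ be any $(\varepsilon',\delta)$-DP mechanism on a single block.

For an answer $r\ne\bot$, define $\mathrm{word}(r)\in\mathbb F^t$ as follows. Its $i$th symbol is $\sigma$ if $r_i=\mathrm{Tag}(\sigma;s)$ for a unique seed $s$, and is $0$ if there is no such pair. Say that $r$ *exposes* $(z,\rho)$ if it contains the digest of $(z,\rho)$ and $\mathrm{word}(r)$ agrees with the corresponding shares in at least $\tau$ positions.

**Lemma 6.** *Fix any slot contents, and let the key part be $\mathrm{enc}'(z,\rho)$ for uniform $z,\rho$. The answer of $M$ exposes $(z,\rho)$ with probability at most*
$$\beta:=\frac1Q+\frac{2L}{\mu'}\Big(\frac1Q+m'\delta\Big).$$

*Proof.* Each word in $\mathbb F^t$ agrees in at least $\tau$ positions with at most $2^t$ polynomials of degree less than $\tau$. Call $h$ *bad* if, for some word, $L$ of these polynomials have the same hash value. By $L$-wise independence and $2^t\le Q^{1/2}$,
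$$\Pr[h\text{ is bad}]\le Q^t\,2^{tL}\,Q^{1-L}\le Q^{t+1-L/2}=1/Q.$$

Define $\mathrm{Guess}(r)$ to list all pairs exposed by $r$. If there are at most $L$, it returns each with probability $1/L$. In all remaining cases it returns $\bot$. Thus, if $r$ exposes $(z,\rho)$ and the hash key in $\rho$ is not bad, $\mathrm{Guess}(r)=(z,\rho)$ with probability $1/L$.

For each $z$, let $B_z$ take a key part as input and run $M$ followed by Guess. If the result is a pair with secret $z$, it returns that pair's sharing string. Otherwise it returns $\bot$. Each $B_z$ is $(\varepsilon',\delta)$-DP. By Lemma 5 applied to $\mathrm{enc}'$, the probability of exposure is at most
$$\frac1Q+\frac{2L}{\mu'}\Big(\mathbb E_z\Pr[B_z(\varnothing)\ne\bot]+m'\delta\Big).\tag{2}$$
On a blank key part, the secret returned by Guess is independent of $z$. So the expectation is at most $1/Q$. ∎

For $0\le j\le T$, define a distribution $\mathcal D_j$ on well-formed blocks. Choose $z,\rho$ uniformly, and choose a uniform set $J$ of $j$ slots. For each $i\in J$, choose $s_i$ independently and uniformly among the unique seeds. Let $\pi_j$ be the probability that $M(D)$ passes $D$, for $D\leftarrow\mathcal D_j$.

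**Lemma 7.** *$\pi_T\le e^{-k}+(8T/\mu)(\beta+m\delta)$.*

*Proof.* One can sample from $\mathcal D_j$ by drawing $D\leftarrow\mathcal D_{j-1}$, choosing a uniform blank slot $i$, and filling it with the encoding of a uniform unique seed.

Fix $D$ and $i$. Let $B$ take the contents of slot $i$ as input and run $M$, with the other rows taken from $D$. If the answer passes $D$ and $r_i=\mathrm{Tag}(\sigma_i;s)$ for a unique seed $s$, then $B$ returns $s$. Otherwise it returns $\bot$.

Suppose slot $i$ encodes a unique seed $s$. Whenever the answer passes the filled block, $B$ returns $s$. Unique seeds have density at least $g$, so Lemma 5 bounds the passing probability by
$$\frac{e^{\gamma/6}}{g\mu}\Big(\Pr\big[M(D)\text{ passes }D\ \wedge\ \mathrm{word}(M(D))_i=\sigma_i\big]+m\delta\Big).$$

Now average over the blank slots $i$, of which there are at least $t-T$. Unless $M(D)$ exposes $(z,\rho)$, its word agrees with the shares in fewer than $\tau$ of them. The slots of $D$ are independent of $(z,\rho)$, so Lemma 6 applies when we also average over $D$. We obtain
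$$\pi_j\le\frac{e^{\gamma/6}}{g\mu}\Big(\frac{\tau}{t-T}\,\pi_{j-1}+\beta+m\delta\Big).$$

By (1), the coefficient of $\pi_{j-1}$ is at most
$$e^{\gamma/6}\cdot\frac{g-\gamma}{g}\cdot\frac1{1-\gamma/4}\le e^{\gamma/6-\gamma+\gamma/3}=e^{-\gamma/2}.$$
Also $e^{\gamma/6}/g\le8$. Iterating $T=2k/\gamma$ times from $\pi_0\le1$ proves the lemma. ∎

*Proof of Theorem 2.* Item 1 follows from Lemmas 2 and 4.

For item 2, draw the $N$ blocks independently from $\mathcal D_T$, and set any further rows to $\bot$. Once the other blocks are fixed, the answer of an $(\varepsilon',\delta)$-DP mechanism for one block is an $(\varepsilon',\delta)$-DP mechanism on that block. Lemma 7 therefore bounds the expected fraction of passing answers. By Markov's inequality,
$$\Pr[u=1]\le32\big(e^{-k}+(8T/\mu)(\beta+m\delta)\big).$$
Some dataset in the support satisfies the same bound.

We have $Q\ge2^k$, and $T,L,m,m',1/\mu,1/\mu'$ are all $\mathrm{poly}(k)$. So the bound is at most $p(k)(\delta+2^{-k})$ for a polynomial $p$. Enlarge $p$ so that it also exceeds $1/(\varepsilon'-\varepsilon)$ and the number of rows in $N$ blocks. ∎

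### 3.4 A SIM-CDP Separation Without Zaps

A task with a SIM-CDP mechanism always has an inefficient private mechanism, so only infeasibility can be proved in this case. We obtain it by allowing a single secret that is hard to compute.

**Theorem 3.** *Assume sub-exponentially secure one-way functions exist, and fix $\varepsilon$ as in Sect. 2.1. There is a polynomial $p$ such that, for every polynomial $n\ge p(k)$, some utility function $u$ with polynomial-size circuits satisfies the following.*

1. *There are a polynomial-size $\varepsilon$-PURE-SIM-CDP mechanism $M^{\rm CDP}$ and an inefficient $(\varepsilon,0)$-DP mechanism $M^{\rm unb}$, both $(1-\mathrm{negl}(k))$-useful.*
2. *Every polynomial-size $(\varepsilon+1/p(k),\delta)$-DP mechanism satisfies $u$ with probability at most $p(k)\delta+\mathrm{negl}(k)$ on some dataset.*

*Proof.* For some constant $c\in(0,1)$, there are generators $G_*:\{0,1\}^\kappa\to\{0,1\}^{4\kappa}$ secure against circuits of size $2^{\kappa^c}$. Choose $\kappa=\mathrm{poly}(k)$ with $\kappa^c\ge2(\ell+t)$, and set $d=4\kappa$.

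Fix a $3\kappa\times4\kappa$ binary matrix $A_*$ that is injective on the image of $G_*$. A random matrix fails with probability at most $2^{-\kappa}$, so one exists. For $v\in\{0,1\}^{3\kappa}$, let $z(v)$ be the element of that image with $A_*z(v)=v$, or $0$ if there is none.

*The task.* Add an *instance part* to each block, using the prefix encoding $\mathrm{enc}''$ for $(3\kappa,\xi)$. In a well-formed block, the key part is now $\mathrm{enc}'(x,\rho)$ for some $x\in\{0,1\}^\kappa$, and the instance part is $\mathrm{enc}''(A_*G_*(x))$. The secret is $z=G_*(x)$. The rest of the task is unchanged.

*The mechanisms.* On a block with instance part $I$, both mechanisms proceed as follows.

1. Choose each $v$ with probability $\frac12W(I,\mathrm{enc}''(v))$, and otherwise abort.
2. Form a word $K_v$ from the key part. A row *survives* if its header $x$ satisfies $A_*G_*(x)=v$. Delete the headers of the surviving rows, and replace all other rows by $\bot$.
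3. Choose each $\rho$ with probability $\frac14W(K_v,\mathrm{enc}'(\rho))$, and otherwise abort.
4. Output $\mathrm{Respond}(z,\rho)$.

In Step 4, $M^{\rm unb}$ uses $z=z(v)$. The mechanism $M^{\rm CDP}$ uses $z=G_*(x)$ for the header $x$ of any surviving row, and $z=0$ if no row survives.

For fixed $v$, changing one row of the key part changes at most one row of $K_v$. So the argument for $M^*$ in Lemma 4 shows that $M^{\rm unb}$ is $(\varepsilon,0)$-DP.

Conditioned on $v$, the two mechanisms coincide if some row survives. If none does, then $K_v=\varnothing$, the chosen $\rho$ is uniform, and Lemma 3 applies. A hybrid over the blocks shows that the mechanisms are computationally indistinguishable. Each passes a well-formed block with probability at least $1/16$, so the proof of Lemma 2 completes item 1.

*Infeasibility.* Repeat Sect. 3.3 with a uniform header $x$ and the secret $z=G_*(x)$. The only step that changes is the bound on the expectation in (2).

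When the key part is blank, the input of $M$ depends on $x$ only through $v=A_*G_*(x)$. Guess can be computed by trying all $2^\ell$ seeds and interpolating on at most $2^t$ sets of positions. Hard-wire the slots and the other blocks. The expectation is then at most the probability that a circuit of size $2^{\ell+t}\mathrm{poly}(k)$ computes $G_*(x)$ from $A_*G_*(x)$.

For uniform $y\in\{0,1\}^{4\kappa}$, any algorithm computes $y$ from $A_*y$ with probability at most $2^{-\kappa}$. Checking whether the circuit succeeds is a test of size at most $2^{\kappa^c}$ for large $k$. By the security of $G_*$, the expectation is negligible. Lemma 7 and Markov's inequality now give item 2. ∎

## 4 Limits of CDP in the Client-Server Model

### 4.1 One-Way Functions Are Necessary

A family $f$ is *distributionally one-way* if there is $\zeta\ge1/\mathrm{poly}(k)$ with the following property. For every polynomial-size $\mathrm{Inv}$ and all large $k$, the pairs $(x,f(x))$ and $(\mathrm{Inv}(f(x)),f(x))$ have statistical distance more than $\zeta$. Impagliazzo and Luby [IL89] construct a one-way function from any such family. Their construction is black-box, so it applies to circuit families.

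**Theorem 4.** *Fix $\varepsilon$ as in Sect. 2.1. The following are equivalent.*

1. *There are one-way functions computable by polynomial-size circuits.*
2. *There are a polynomial $p$ and a polynomial-size utility function for which some polynomial-size $\varepsilon$-IND-CDP mechanism is $2/3$-useful, while for all large $k$ no $(\varepsilon,1/p(k))$-DP mechanism is $1/3$-useful.*

*Proof.* The proof of Theorem 2 applies to circuit families and gives $1\Rightarrow2$.

Conversely, the mechanism $M$ in item 2 is not $(\varepsilon,1/p)$-DP for any large $k$. So there are adjacent $D_0,D_1$ and an unbounded test $C$ with
$$\mathrm{adv}(C):=\Pr[C(M(D_0))=1]-e^\varepsilon\Pr[C(M(D_1))=1]>1/p.$$
Let $f(b,\omega)=M(D_b;\omega)$, where $b$ is a bit and $\omega$ denotes the coins of $M$. For uniform $(b,\omega)$, put $y=f(b,\omega)$ and $\theta(y)=\Pr[b=0\mid y]$. Let $\psi(\theta)=(1+e^\varepsilon)\theta-e^\varepsilon$. Every test satisfies
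$$\mathrm{adv}(C)=2\,\mathbb E[C(y)\,\psi(\theta(y))].$$
In particular, $2\,\mathbb E[\max\{\psi(\theta(y)),0\}]>1/p$.

Set $\zeta=1/(8p(1+e^\varepsilon))$. Suppose a polynomial-size inverter for $f$ achieves distance at most $\zeta$ for infinitely many $k$. Run it $\lceil\zeta^{-2}\rceil$ times on $y$, and let $\hat\theta$ be the fraction of runs returning $b=0$. Then $\mathbb E|\hat\theta-\theta(y)|\le2\zeta$.

Let $\hat C$ accept iff $\psi(\hat\theta)>0$. Pointwise,
$$\hat C(y)\psi(\theta)\ge\max\{\psi(\theta),0\}-(1+e^\varepsilon)|\hat\theta-\theta|.$$
Hence $\mathrm{adv}(\hat C)\ge1/p-4\zeta(1+e^\varepsilon)=1/(2p)$ for infinitely many $k$, contradicting IND-CDP. So $f$ is distributionally one-way. ∎

### 4.2 The Gap in ε for Our Task

The small tolerance in Theorem 2 is inherent in its task.

**Proposition 3.** *The task of Sect. 3.1 has an efficient $((1+1/k)\varepsilon,\mathrm{negl}(k))$-DP mechanism that is $(1-\mathrm{negl}(k))$-useful.*

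*Proof.* In Step 2 of Algorithm 3, compute the weights with $\varepsilon''=\varepsilon+k/m'$ in place of $\varepsilon$. No weight increases, and Lemma 2 is unaffected. A header absent from the key part now has total weight $\mu'e^{-k}$.

In the proof of Lemma 4, the mechanism is therefore within statistical distance $e^{-k}$ of $M^*$. So it is $(\varepsilon'',(1+e^{\varepsilon''})e^{-k})$-DP. Finally, $\varepsilon m'\ge\ell'\ln2\ge t\ge k^2$, which gives $\varepsilon''\le(1+1/k)\varepsilon$. ∎

## A Missing Proofs

### A.1 Proof of Proposition 1

Let $\lambda=\mathrm{poly}(k)$ be a sufficiently large power of two, with $\lambda\ge\max\{k,8\}$. Take pseudorandom generators $G:\{0,1\}^\lambda\to\{0,1\}^{4\lambda}$ and $G':\{0,1\}^\lambda\to\{0,1\}^d$.

A seed is $s=(x,A,H,i,E)$, where $x\in\{0,1\}^\lambda$ and $i\in[2\lambda]$. The binary matrices $A,H,E$ have sizes $2\lambda\times4\lambda$, $2\lambda\times\lambda$ and $\lambda\times4\lambda$. With $y=G(x)$, define
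$$V=(A,Ay,H,i,(Hx)_{\le i}),\qquad F(s)=(V,E),\qquad P(s)=G'(Ey).$$
Let $a(y)=\lceil\log_2|G^{-1}(y)|\rceil$ and $\nu=\lceil\mathbb E_x\,a(G(x))\rceil\le\lambda$. Set
$$\gamma=1/(2\lambda),\qquad g=1-(\nu+2)\gamma\ge1/4,\qquad\mathcal H=\{s:i\le a(y)+6\}.$$
The integer $\nu$ is the only advice.

*Item 1.* Fix $x$. The probability that some $y'\ne y$ in the image of $G$ has $Ay'=Ay$ is at most $2^{-\lambda}\le\gamma$. The probability that some $x'\ne x$ in $G^{-1}(y)$ has $(Hx')_{\le i}=(Hx)_{\le i}$ is at most
$$\gamma\sum_{i=1}^{2\lambda}\min\{1,2^{a(y)-i}\}\le\gamma(a(y)+1).$$
If neither event occurs, then $s$ is unique. Averaging over $x$ proves the item.

*Item 2.* Since $a(y)+6\le2\lambda$, we have
$$\Pr[s\in\mathcal H]=\gamma(\mathbb E\,a(y)+6)\ge\gamma(\nu+5)=1-g+3\gamma.$$

*Item 3.* We show that replacing $Ey$ by an independent uniform $U\in\{0,1\}^\lambda$ changes $\Pr[s\in\mathcal H\wedge C(V,E,Ey)=1]$ negligibly, for every polynomial-size $C$. This suffices: for each fixed $s$, the pad $G'(U)$ is pseudorandom and so hides $\sigma$.

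Define
$$\Delta(v,y)=\Pr_E[C(v,E,Ey)=1]-\Pr_{E,U}[C(v,E,U)=1].$$
Suppose the claim fails. Neither $V$ nor membership in $\mathcal H$ depends on $E$. So, after complementing $C$ if necessary, $\mathbb E[\mathbf 1_{\mathcal H}\Delta(V,y)]\ge\eta$ for some $\eta=1/\mathrm{poly}(k)$ and infinitely many $k$. It follows that
$$\Pr[s\in\mathcal H\ \wedge\ \Delta(V,y)\ge\eta/2]\ge\eta/2.$$

Let $\tilde V$ be $V$ with $(Hx)_{\le i}$ replaced by $i$ uniform bits. Fix $(y,A,i)$ with $i\le a(y)+6$. Then $x$ is uniform on $G^{-1}(y)$. The collision probability of $(H,(Hx)_{\le i})$ exceeds that of the uniform distribution by a factor of at most
$$1+2^i/|G^{-1}(y)|\le129.$$
By Cauchy–Schwarz, an event of probability $q$ under this distribution has probability at least $q^2/129$ under the uniform one. Averaging and applying Jensen's inequality gives
$$\Pr[\Delta(\tilde V,y)\ge\eta/2]\ge\eta^2/516.$$

Consider the following efficient test on $y\in\{0,1\}^{4\lambda}$. It samples $\tilde V$, which does not require $x$. It estimates $\Delta(\tilde V,y)$ to within $\eta/8$, with failure probability $2^{-k}$. It accepts if the estimate is at least $3\eta/8$. This test accepts $G(x)$ with probability at least $\eta^2/516-2^{-k}$.

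Now let $y$ be uniform. For each $v$, put $Y_v=\{y:\Delta(v,y)\ge\eta/4\}$. If $Y_v$ is nonempty, the leftover hash lemma applied to a uniform element of it gives
$$\eta/4\le\tfrac12\sqrt{2^\lambda/|Y_v|},\qquad\text{so}\qquad|Y_v|\le4\cdot2^\lambda/\eta^2.$$
Once its components other than $Ay$ are fixed, $\tilde V$ takes at most $2^{2\lambda}$ values. Hence $\Pr[y\in Y_{\tilde V}]\le4\cdot2^{-\lambda}/\eta^2$. The test therefore accepts a uniform $y$ with negligible probability, contradicting the security of $G$.

*The injective case.* Let $f$ be an injective one-way function. Take
$$s=(x_j,q_j)_{j\le\lambda},\qquad F(s)=(f(x_j),q_j)_{j\le\lambda},\qquad P(s)=G'\big(\langle x_1,q_1\rangle,\dots,\langle x_\lambda,q_\lambda\rangle\big),$$
where $x_j,q_j\in\{0,1\}^\lambda$. Every seed is unique. By the Goldreich–Levin theorem [GL89], the bit $\langle x_j,q_j\rangle$ is pseudorandom given $(f(x_j),q_j)$. A hybrid argument then proves the proposition with $g=1$, $\gamma=1/(2\lambda)$ and $\mathcal H=\{0,1\}^\ell$. ∎

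### A.2 Proof of Proposition 2

Classify each word $\mathrm{enc}(z,s)\in\mathcal C$ by the last row $j$ in which it agrees with $D$, taking $j=0$ if there is none. Its weight is at most $e^{-\varepsilon(m-j)}$.

- The words with $j=0$ have total weight at most $(m+1)\mu$.
- Suppose $j\ge1$ and $b_j<\ell$. Row $j$ of $D$ fixes $z$ and $b_j$ bits of $s$, and $2^{b_j+1}>e^{\varepsilon j}$. So these words have total weight at most $2^{\ell-b_j}e^{-\varepsilon(m-j)}\le2\mu$.
- For each $j$ with $b_j=\ell$ there is at most one word. Together with $\varnothing$, this leaves at most $m+1$ words.

At least $\ln(1/\mu)/\varepsilon$ rows have $b_j=\ell$, and two distinct words of $\mathcal C$ differ in all of those rows. By the triangle inequality, every $c\ne c^*$ is at distance at least $\ln(1/\mu)/(2\varepsilon)$ from $D$. It therefore has weight at most $\sqrt\mu$. The sum in the proposition is thus at most
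$$(3m+1)\mu+(m+1)\sqrt\mu\le6m\sqrt\mu\le\xi.$$

For the second statement, insert the at most $m$ prefixes of length at most $\ell$ written in $D$ into a binary trie. Give every internal node both children. The resulting at most $m\ell+1$ leaves partition $\{0,1\}^\ell$ into subcubes. On each of them, the set of rows where $\mathrm{enc}(z,s)$ agrees with $D$ is constant. ∎
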